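# The Sharp Order of the Dimension Jump for Hartley Proper Efficiency in Nonconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the set of efficient values that admit a prescribed Hartley constant $M$, for $s\ge2$ arbitrary objectives and a nonzero closed convex pointed ordering cone. The cone has a critical constant $M_*$. For $M\ge M_*$ the largest possible Hausdorff dimension of this set is $s-1$. We prove that for every $M<M_*$ it is at most $s-1-c/s$, where $c>0$ is an absolute constant. The order $1/s$ is optimal: for the nonnegative orthant and $s\ge3$, subcritical constants allow dimensions arbitrarily close to $s-1-1/(s-1)$. For cones contained in their duals we also give a dimension bound valid for all $M$.

**Key words:** Entropy, Hartley constant, Hausdorff dimension, Nonconvex program, Proper efficiency, Vector optimization

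## 1. Introduction

Geoffrion [10] and Hartley [13] singled out the efficient points at which the ratio of gains to losses is bounded. Lee, Kim and Sach [14] characterized Hartley proper efficiency without convexity, through exact penalties and stability, and estimated the Hartley constants at a given point. In applications the bound is often fixed in advance, in order to reduce the set of solutions (see [15]). This raises the question of how much a given bound reduces that set. Engel, Mitsis, Pelekis and Reiher [8] showed that efficient sets for the orthant in $\mathbb R^s$ have dimension at most $s-1$, and found the sharp bound for their measure in a cube. Cone orders are treated in [5]. For linear subspaces and Geoffrion's ratio, the question is related to the asymmetry of polytopes with few vertices [11].

In this paper we find the order of the smallest possible loss of dimension, with no assumption on the objectives or the feasible set. Each nonzero closed convex pointed cone in $\mathbb R^s$, $s\ge 2$, has a critical constant $M_*$, and a bound $M\ge M_*$ still allows dimension $s-1$. Any smaller bound, however close to $M_*$, lowers the largest possible dimension by at least $c/s$ (Theorem 4.1). For the orthant and $s\ge3$ this jump is at most $1/(s-1)$ (Theorem 4.2), whereas convex problems lose a whole dimension (Remark 4.1). These results hold for Geoffrion's constants as well. The exact size of the jump is not determined. Section 5 treats all $M$ for cones contained in their duals. For the orthant it gives codimension at least $s/(2(1+M^2))$.

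The main step is a counting theorem for acyclic subsets of a grid. The closest earlier work we know is that of Gowers and Long [12], who obtained a power saving from acyclicity in a different problem on triples. Our examples resemble their digit constructions. Our upper bound follows a random point through increasingly accurate noisy observations, an idea taken from stochastic localization [6, 7]. It also uses the arguments behind the inequalities of Han and Efron–Stein [4], and the identity for scores of sums in [3].

## 2. The Critical Hartley Constant

Throughout, $s\ge2$ and $D\ne\{0\}$ is a closed convex pointed cone in $\mathbb R^s$, with dual cone $D^+$. We fix $e\in D\setminus\{0\}$. Components carry upper indices, $S$ is the unit sphere, $\rho$ is Euclidean distance and $\dim$ is Hausdorff dimension. The unit coordinate vectors are $e_i$, and $\mathbf 1=\sum e_i$.

For an arbitrary nonempty set $Q$ and map $f:Q\to\mathbb R^s$, consider problem (P):
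$$\text{minimize } f(x)\quad\text{subject to } x\in Q.$$
As in [14, (2.5)], put
$$p(v)=\rho(0,v+D)=\max\{\zeta^\tau v:\zeta\in D^+,\ \|\zeta\|\le1\}.\tag{2.1}$$
Then $x_0\in Q$ is Hartley properly efficient with Hartley constant $M>0$ exactly when
$$p(f(x_0)-f(x))\le M\,p(f(x)-f(x_0)),\qquad x\in Q.\tag{2.2}$$
For $D=\mathbb R^s_+$, the choice $p(v)=\max(0,v^1,\dots,v^s)$ gives Geoffrion's constants. To cover both cases, in Sections 2 and 4 we allow any sublinear $p:\mathbb R^s\to\mathbb R_+$ that vanishes exactly on $-D$. Such a function satisfies $p(v+d)\ge p(v)$ for $d\in D$.

Let $E_M$ be the set of values $f(x_0)$ satisfying (2.2).

DEFINITION 2.1. A set $Y\subset\mathbb R^s$ is *$M$-balanced* if $p(v)\le Mp(-v)$ for all $v\in Y-Y$. The supremum of the dimensions of $M$-balanced sets is denoted by $d(M)$.

The set $E_M$ is $M$-balanced. Conversely, a nonempty $M$-balanced set $Y$ equals $E_M$ when $Q=Y$ and $f$ is the identity. Thus $d(M)$ is the supremum of $\dim E_M$ over all problems (P).

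Define
$$\Gamma_M=\{v\ne0:p(v)\ge Mp(-v)\},\qquad M_*=\sup\{M>0:0\in\operatorname{co}(\Gamma_M\cap S)\}.$$
Pointedness gives $p>0$ on $\Gamma_M$. Hence $\Gamma_M+D\subset\Gamma_M$. Also $e\in\Gamma_M$.

LEMMA 2.1. *We have $1\le M_*<\infty$. There are $v_1,\dots,v_m\in\Gamma_{M_*}$, with $2\le m\le s$, such that $\sum v_j=0$ and $v_1,\dots,v_{m-1},e$ are linearly independent.*

*Proof.* The continuous odd function $p(v)-p(-v)$ vanishes somewhere on $S$, so $M_*\ge1$. Let $M\uparrow M_*$ and use Carathéodory's theorem and compactness. If $M_*=\infty$, we obtain $0\in\operatorname{co}(D\cap S)$, contrary to pointedness. Hence $M_*$ is finite, and the same argument gives $0\in\operatorname{co}(\Gamma_{M_*}\cap S)$.

Choose a shortest nonempty family $v_1,\dots,v_m\in\Gamma_{M_*}$ with sum zero. Clearly $m\ge2$. Suppose that $\sum t^jv_j=\alpha e$ with the $t^j$ not all equal. After changing signs and subtracting $\min t^j$, we may assume $\alpha\le0$ and $\min t^j=0$. Take the vectors $t^jv_j$ with $t^j>0$, and add $-\alpha e$ to one of them. This is a shorter family with sum zero, a contradiction. Independence follows, and with it $m\le s$. □

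THEOREM 2.1. *If $M\ge M_*$, then $d(M)=s-1$.*

*Proof.* The closed cone $\{v:p(v)\le Mp(-v)\}$ omits $e$. Projection along $e$ is therefore bi-Lipschitz on each $M$-balanced set, so $d(M)\le s-1$.

For $M'>M_*$, separation gives a unit linear functional that is positive on $\Gamma_{M'}$. Let $\lambda$ be a limit of such functionals as $M'\downarrow M_*$. It is nonnegative, and hence positive, on the open set $\{v:p(v)>M_*p(-v)\}$. The hyperplane $\ker\lambda$ is therefore $M_*$-balanced. □

EXAMPLE 2.1. Let $D=\mathbb R^s_+$. Put $M_0=\sqrt{s-1}$ in Hartley's case and $M_0=s-1$ in Geoffrion's case. If $\sum v^i\le0$ and the positive part $v_+$ is nonzero, then
$$p(v)\le\|v_+\|_1\le\|v_-\|_1\le M_0\,p(-v).$$
Consequently
$$\sum v^i\le0\ \Longrightarrow\ p(v)\le M_0\,p(-v),\tag{2.3}$$
with equality exactly for $v=t(se_j-\mathbf 1)$, $t\ge0$. The vectors $se_j-\mathbf 1$ sum to zero, so $M_*=M_0$.

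## 3. A Counting Theorem for Acyclic Subsets of a Grid

The notation of this section is independent of the others. The letter $C$ denotes absolute constants, and $C_m$ denotes constants depending only on $m$.

THEOREM 3.1. *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $A\subset\{0,\dots,N-1\}^{m-1}$ and $w:A\to\mathbb R$. Suppose that $w(a)<w(a')$ whenever $a'-a$ is a positive multiple of one of $e_1,\dots,e_{m-1},-\mathbf 1$. Then*
$$|A|\le C_mN^{m-1-c/m}.$$

The hypothesis excludes directed cycles of every length in these directions. For $m\ge3$, excluding only cycles of length $m$ gives no power saving, by Behrend's construction [2].

In the proof we observe a random point at finer and finer scales. At each scale we also receive a noisy comparison of its $w$-value with that of a second sample. If $A$ is large, monotonicity makes the comparison almost predictable from any one of the $m$ lines through the point. The comparison nevertheless carries a fixed amount of information about the point, and an entropy count turns this into a bound on $|A|$.

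We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and use the chain rule and data processing freely.

LEMMA 3.1.

(a) *Let $J$ be the relative entropy of a law $\mathbb P$ with respect to a law $\mathbb Q$. If $0\le u\le1$, then*
$$E_{\mathbb P}u\le2E_{\mathbb Q}u+2J,\qquad E_{\mathbb Q}u\le2E_{\mathbb P}u+2J.$$
*For any bounded $u$,*
$$|E_{\mathbb P}u-E_{\mathbb Q}u|\le\sqrt J\,\big(\|u\|_{L^2(\mathbb P)}+\|u\|_{L^2(\mathbb Q)}\big).$$

(b) *If $|\sigma|\le1$, $0<\theta\le1/3$ and $\mathbb P(T=\pm1\mid\sigma,G)=(1\pm\theta\sigma)/2$, then*
$$\tfrac12\theta^2E\operatorname{Var}(\sigma\mid G)\le I(\sigma;T\mid G)\le2\theta^2E\operatorname{Var}(\sigma\mid G).$$

*Proof.* Part (a) follows from the standard bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le J$ and the triangle and Cauchy–Schwarz inequalities. In (b), use Pinsker's inequality for the lower bound. For the upper bound, use that relative entropy is at most the $\chi^2$-divergence. □

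We now construct the observations. Put $K=4096$. We may assume that $A\neq\emptyset$ and $N=K^n$, $n\ge1$. Let
$$r_k=K^{n-k},\qquad\lambda_k(t)=\frac{e^{-|t|/r_k}}{2r_k}\qquad(k\ge0).$$
Take independent random variables: $\xi$ uniform on $A$, $U$ with density $\lambda_0$, and $\Delta_k^i$ with density $\lambda_k$, for $k\ge0$ and $1\le i\le m$. In $\mathbb R^m$ put
$$X=(\xi,0)+U\mathbf 1,\qquad O_k=X+\sum_{j\ge k}\Delta_j.$$
Extend $w$ by $w((a,0)+t\mathbf 1)=w(a)$. Each line parallel to a coordinate axis meets the domain of $w$ in a finite set, and $w$ is strictly increasing on that set.

Let $\varphi_k$ be the density of $\sum_{j\ge k}\Delta^i_j$. Since $E\exp(\sum_{j>k}|\Delta^i_j|/r_k)=\prod_{j\ge1}(1-K^{-j})^{-1}<\sqrt2$, we have
$$2^{-1/2}\lambda_k\le\varphi_k\le2^{1/2}\lambda_k,\qquad|\varphi_k'|\le\varphi_k/r_k.\tag{3.1}$$
The same bounds hold for the density of a finite sum $\Delta_k^i+\dots+\Delta^i_{k'}$.

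Let $0<\theta\le1/3$. No constant $C$ or $C_m$ in the lemmas depends on $\theta$. Start with the empty history $F_{-1}$, and for $k=0,\dots,n-1$ proceed as follows.

1. Put $F_k^-=(F_{k-1},O_k)$.
2. Draw $X_k'$ from the conditional law of $X$ given $F_k^-$. Put $\sigma_k=\operatorname{sgn}(w(X)-w(X_k'))\in\{-1,0,1\}$.
3. Draw $T_k=\pm1$ with probabilities $(1\pm\theta\sigma_k)/2$. Put $F_k=(F_k^-,X_k',T_k)$.

Each draw uses fresh randomness. The construction has two immediate properties.

(P1) Given $(X,F_k)$, the $m$ sequences $(O_j^i)_{j>k}$ are independent. The $i$th has the same law as it has given $(X^i,O_k^i)$ alone.

(P2) For $l\le k$, the law of $X$ given $(F_{l-1},O_k)$ has a density, with respect to the law of $X$, proportional to
$$\prod_{i=1}^m\varphi_k(O_k^i-x^i)\prod_{j<l}\big(1+\theta T_j\operatorname{sgn}(w(x)-w(X_j'))\big).$$

For a fixed coordinate $i$, the superscript $-i$ denotes all other coordinates. We abbreviate
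$$L=X^{-i},\quad L_k'=(X_k')^{-i},\quad o_k=O_k^i,\quad\delta_k=\Delta_k^i=o_k-o_{k+1},\quad\psi_k=\operatorname{sgn}\delta_k.$$
Given $L$, the value $X^i$ lies in a known coset of $\mathbb Z$. By strict monotonicity there is $z_k=z(L,X_k')$ in this coset such that $\sigma_k=\operatorname{sgn}(X^i-z_k)$ whenever $X^i\ne z_k$. Almost surely no $o_j$ lies in the coset. Define
$$\hat\sigma_k=\operatorname{sgn}(o_k-z_k),\qquad v_k=E(\sigma_k-\hat\sigma_k)^2,\qquad a_k=I(\delta_k;L,F_k).$$
Observe that
$$E\operatorname{Var}(\sigma_k\mid L,F_k^-,X_k')\le v_k,\qquad\mathbb P(\sigma_k=0)\le v_k.\tag{3.2}$$
Let $\mathcal A$ and $\mathcal V$ be the sums of $a_k$ and of $v_k$ over all $i$ and all $k<n$. Finally put $b=(m-1)\log N-\log|A|$.

LEMMA 3.2. *We have*
$$\mathcal A\le mb+2\theta^2\mathcal V+C_m,\tag{3.3}$$
$$\theta^2(n/3-\mathcal V/2)\le\mathcal A+C_m.\tag{3.4}$$

*Proof.* Write $\mathcal O_k=(O_0,\dots,O_k)$ and $W_k=(X_j',T_j)_{j\le k}$. Let $Z$ be either $L$ or a constant. The chain rule gives two expressions for $I(X;W_k\mid Z,\mathcal O_k)$, the second by (P1):
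$$I(X;W_{k-1}\mid Z,\mathcal O_k)+I(\sigma_k;T_k\mid Z,F_k^-,X_k'),$$
$$I(\Delta_k;W_k\mid Z,\mathcal O_k)+I(X;W_k\mid Z,\mathcal O_{k+1}).$$
Summing over $k<n$ yields
$$\sum_kI(\sigma_k;T_k\mid Z,F_k^-,X_k')=\sum_kI(\Delta_k;W_k\mid Z,\mathcal O_k)+I(X;W_{n-1}\mid Z,\mathcal O_n).\tag{3.5}$$

(i) Take $Z=L$. The left side of (3.5) is at most $2\theta^2\sum v_k$, by Lemma 3.1(b) and (3.2). Also
$$a_k=h(o_k\mid L)-h(o_{k+1}\mid L)+I(\delta_k;W_k\mid L,\mathcal O_k).$$
Hence
$$\sum_ka_k\le h(o_0\mid L)-h(o_n\mid L)+2\theta^2\sum_kv_k.$$
Since $E|o_0|\le4N$, we have $h(o_0\mid L)\le\log N+C$. An integer variable with bounded first absolute moment has bounded entropy. As $r_n=1$, this gives $H(X^i\mid L,o_n)\le C$, and therefore $h(o_n\mid L)\ge H(X^i\mid L)-C$.

The vector $L$ is determined by $m-2$ integer differences in $(-N,N)$, which are functions of $\xi$, together with one coordinate $X^j$. Thus
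$$I(\xi;L)\le(m-2)\log(2N)+h(X^j)-h(U)\le(m-2)\log N+C_m.$$
Consequently $H(X^i\mid L)=H(\xi\mid L)\ge\log N-b-C_m$. Summing over $i$ proves (3.3).

(ii) Take $Z$ constant. By (P1), $\Delta_k^{-i}$ and $\Delta_k^i$ are independent given $(X^{-i},F_k)$. Hence
$$I(\Delta_k;W_k\mid\mathcal O_k)\le I(\Delta_k;F_k)\le\sum_iI(\Delta_k^i;F_k,X^{-i},\Delta_k^{-i})=\sum_iI(\Delta_k^i;F_k,X^{-i}).$$
Given $\mathcal O_n$, the variable $W_{n-1}$ depends on $X$ only through $\xi$. So the last term of (3.5) is at most $H(\xi\mid O_n)\le C_m$, and the right side of (3.5) is at most $\mathcal A+C_m$.

For any three real numbers, the sum of $\operatorname{sgn}(y-x)\operatorname{sgn}(y'-x)$ over the three choices of $x$ among them is at most $1$. Applying this to three conditionally independent samples gives $E\big(E[\sigma_k\mid F_k^-,X_k']^2\big)\le1/3$. By (3.2), for any one $i$,
$$E\operatorname{Var}(\sigma_k\mid F_k^-,X_k')\ge2/3-v_k.$$
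Lemma 3.1(b) now gives (3.4). □

It remains to bound $\mathcal V$ by a multiple of $\mathcal A+m$, with a factor independent of $m$. In the next three lemmas $i$ is fixed. Put $g_k=E[\psi_k\mid L,F_k^-]$. Conditioning also on $X_k'$ does not change $g_k$, and Pinsker's inequality gives
$$Eg_k^2\le2a_k.\tag{3.6}$$

LEMMA 3.3. $\;v_k\le5\big(E[\sigma_kg_k]-E[\sigma_k\psi_k]\big)+Ca_k.$

*Proof.* Write $z=z_k$, $r=r_{k+1}$, $\sigma^*=\operatorname{sgn}(o_{k+1}-z)$ and $\pi=\mathbb P(\sigma^*\ne\hat\sigma_k)$.

Given $(X,F_k^-,X_k')$, the density $q(o)$ of $o_{k+1}$ is proportional to $\varphi_{k+1}(o-X^i)\lambda_k(o_k-o)$. If $z$ lies in the closed interval between $X^i$ and $o$, then (3.1) gives $q(o)\le2q(z)e^{-|o-z|/(2r)}$. If $|o-z|\le r$, it gives $q(o)\ge q(z)/(2e^2)$. Since $8e^2<60$,
$$\mathbb P(\sigma_k\ne\sigma^*)\le60\,\mathbb P(|o_{k+1}-z|\le r).$$

Let $\mathbb Q$ be the product of the laws of $\delta_k$ and $(L,F_k^-,X_k')$. Their joint law has relative entropy at most $a_k$ with respect to $\mathbb Q$. The formula for $\lambda_k$ shows that
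$$\mathbb Q(|o_{k+1}-z|\le r)\le\tfrac4K\,\mathbb Q(\sigma^*\ne\hat\sigma_k).$$
Two applications of Lemma 3.1(a) yield
$$\mathbb P(\sigma_k\ne\sigma^*)\le\tfrac{960}K\pi+Ca_k\le\tfrac14\pi+Ca_k.$$
In particular $v_k\le5\pi+Ca_k$.

On the event $\sigma^*\ne\hat\sigma_k$ we have $(\sigma^*-\hat\sigma_k)\psi_k=-2$. Therefore
$$E[\sigma_k\psi_k]\le E[\hat\sigma_kg_k]-2\pi+\tfrac12\pi+Ca_k.$$
By (3.6), $E[(\hat\sigma_k-\sigma_k)g_k]\le\sqrt{2a_kv_k}\le\pi/2+Ca_k$. Hence $\pi\le E[\sigma_kg_k]-E[\sigma_k\psi_k]+Ca_k$, and the lemma follows. □

For $1\le l\le k<n$ put
$$d=k-l,\qquad B_{l,k}=\sum_{j=l-1}^k(a_j+v_j).$$
The next lemma bounds the error in predicting the comparison from the two lines and a coarse position. It is essential that the bound grows more slowly than $K^{2d}$.

LEMMA 3.4. $\;\mu_{l,k}:=E\operatorname{Var}(\sigma_k\mid L,L_k',F_{l-1},O_k^{-i})\le C(4K)^dB_{l,k}.$

*Proof.* Using fresh randomness, draw $X^\circ$ from the law of $X$ given $(F_{l-1},O_k)$. Define $L^\circ$, $\sigma^\circ$, $\hat\sigma^\circ$ and $\mu^\circ$ with $X^\circ$ in place of $X_k'$. By (P2) and $(1+\theta)/(1-\theta)\le2$, the laws of $(X,F_k^-,X_k')$ and $(X,F_k^-,X^\circ)$ have densities at most $2^d$ with respect to each other. An expected conditional variance is a minimal mean square error, so
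$$\mu_{l,k}\le2^d\mu^\circ,\qquad E(\sigma^\circ-\hat\sigma^\circ)^2\le2^dv_k.\tag{3.7}$$

Put $\Phi=(F_{l-1},O_k^{-i})$ and $G=(L,L^\circ,\Phi)$. Given $G$ and $o_k=o$, the coordinates $X^i$ and $(X^\circ)^i$ are independent. By (P2), each has a finitely supported law proportional to $\varphi_k(o-\cdot)$ times weights that do not depend on $o$. Let $u(o)$ and $V(o)$ be the resulting mean and variance of $\sigma^\circ$.

An integer variable $\sigma$ with an independent copy $\tilde\sigma$ satisfies
$$E|\sigma-E\sigma|\le E|\sigma-\tilde\sigma|\le2\operatorname{Var}\sigma.\tag{3.8}$$
By (3.1), $u'(o)$ is the covariance of $\sigma^\circ$ with a variable bounded by $2/r_k$. Hence
$$|u'|\le4V/r_k.\tag{3.9}$$
The Efron–Stein inequality for two independent variables, the symmetry between $X$ and $X^\circ$, and (3.7) give
$$EV(o_k)\le2E\operatorname{Var}(\sigma^\circ\mid L,X^\circ,F_{l-1},O_k)\le2^{d+1}v_k.\tag{3.10}$$

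Let $\delta=o_{l-1}-o_k=\delta_{l-1}+\dots+\delta_{k-1}$. By (P1) and the chain rule,
$$I(\delta;L,\Phi)=I(\delta;L,F_{l-1})\le\sum_{j=l-1}^{k-1}a_j.$$
Given $(\Phi,\delta)$, the variables $L$ and $L^\circ$ are independent and identically distributed. Thus
$$I(\delta;L^\circ\mid L,\Phi)\le I(\delta,L;L^\circ\mid\Phi)=I(\delta;L\mid\Phi).$$
It follows that $J:=I(\delta;G)\le2B_{l,k}$.

Let $\mathbb Q$ be the product of the laws of $\delta$ and $G$. For a Lipschitz function $\chi$, Fubini's theorem gives $\int|\chi-\chi(0)|\lambda_{l-1}\le r_{l-1}\int|\chi'|\lambda_{l-1}$. Together with (3.1) and (3.9), this yields
$$E_{\mathbb Q}|u(o_k)-u(o_{l-1})|\le8K^{d+1}E_{\mathbb Q}V(o_k).$$
Note that $u(o_{l-1})$ is a function of $G$. Applying Lemma 3.1(a) to both sides, we obtain
$$\mu^\circ\le EV(o_k)+2E|u(o_k)-u(o_{l-1})|\le CK^d\big(EV(o_k)+J\big).$$
Now use (3.7) and (3.10). □

LEMMA 3.5. *If $R$ is a bounded function of $(L,F_{l-1},o_l)$ and $E[R\mid L,F_{l-1}]=0$, then*
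$$|E[\sigma_kR]|\le C\big((8K)^dB_{l,k}\,ER^2\big)^{1/2}.$$

*Proof.* For $l\le j\le k$, delete from the history all $i$th coordinates recorded after stage $l-1$:
$$G_j^-=\big(F_{l-1},O_l^{-i},\dots,O_j^{-i},(L_t',T_t)_{l\le t<j}\big),\qquad G_j=(G_j^-,L_j').$$
Lemma 3.1(b) gives
$$I(\sigma_j;T_j\mid L,G_j)\le\mu_{l,j}.\tag{3.11}$$
We claim that
$$\Lambda_j:=I(L;F_j^-\mid G_j^-)\le\sum_{t=l-1}^{j-1}a_t+\sum_{t=l}^{j-1}\mu_{l,t}.\tag{3.12}$$
Start from $F=G=F_{l-1}$ and follow $I(L;F\mid G)$ as the two histories grow. Adjoining a variable $W$ to $F$ adds $I(L;W\mid F)$. Adjoining it to both adds at most $I(W;F\mid L,G)$. Adjoining to $G$ a function of $F$ causes no increase. At stage $t$ the contributions are as follows.

- Adjoining $o_t$ to $F$ adds at most $a_{t-1}$.
- Adjoining $O_t^{-i}$ to both causes no increase, by (P1).
- Adjoining $X_t'$ to $F$, and then $L_t'$ to $G$, causes no increase.
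- Adjoining $T_t$ to both adds at most $\mu_{l,t}$, by (3.11).

This proves (3.12).

Next expand $J=I(o_l;G_k\mid L,F_{l-1})$ by the chain rule. Each $O_j^{-i}$ contributes zero, by (P1). Each $T_j$ contributes at most $\mu_{l,j}$. Given $F_j^-$, the variable $L_j'$ is an independent copy of $L$, so it contributes at most $I(L_j';L,F_j^-\mid G_j^-)=\Lambda_j$. By (3.12) and Lemma 3.4,
$$J\le C(d+2)(4K)^dB_{l,k}\le C(8K)^dB_{l,k}.$$

Put $\bar\sigma=E[\sigma_k\mid L,G_k]$. Then $|E[(\sigma_k-\bar\sigma)R]|\le(\mu_{l,k}ER^2)^{1/2}$. Let $\mathbb Q$ make $G_k$ and $o_l$ conditionally independent given $(L,F_{l-1})$, keeping their conditional laws. The true law has relative entropy $J$ with respect to $\mathbb Q$. Under $\mathbb Q$ the variable $R$ has its true law, and $E_{\mathbb Q}[\bar\sigma R]=0$. Lemma 3.1(a) gives $|E[\bar\sigma R]|\le2(J\,ER^2)^{1/2}$. Adding the two bounds completes the proof. □

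LEMMA 3.6. *There is an absolute constant $C_*$ such that $\mathcal V\le C_*(\mathcal A+m)$.*

*Proof.* The conditional expectation of $\sigma_k$ given $\xi$, $U$ and all $\Delta_j$ depends only on $(\xi,O_0,\dots,O_k)$. These variables are unchanged by the substitution $(U,\Delta_k)\mapsto(U-t,\Delta_k+t\mathbf 1)$. Translate the density of $(U,\Delta_k)$ accordingly and differentiate at $t=0$. This gives
$$\Big|\sum_iE[\sigma_k\operatorname{sgn}\Delta_k^i]\Big|=\frac{r_k}{r_0}\,|E[\sigma_k\operatorname{sgn}U]|\le K^{-k}.\tag{3.13}$$

Fix $i$ and put $g_l^+=E[\psi_l\mid L,F_l]$. Given $(X,F_{l-1})$, the density of $(o_l,o_{l+1})$ is proportional to
$$\lambda_{l-1}(o_{l-1}-o_l)\,\lambda_l(o_l-o_{l+1})\,\varphi_{l+1}(o_{l+1}-X^i).$$
Its derivative in $o_l$ has integral zero, so $E[g_l\mid L,F_{l-1}]=K^{-1}g_{l-1}^+$. By (P1), $g_l$ does not depend on $O_l^{-i}$. Hence $R_l=g_l-K^{-1}g_{l-1}^+$ satisfies the hypotheses of Lemma 3.5, and $ER_l^2\le2a_l$ by (3.6). Iteration gives
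$$g_k=K^{-k}g_0+\sum_{l=1}^kK^{l-k}R_l+\sum_{l=0}^{k-1}K^{l-k}(g_l^+-g_l).$$
From the law of $T_l$, (3.8) and (3.2),
$$E|g_l^+-g_l|=\theta\,E\big|\operatorname{Cov}(\psi_l,\sigma_l\mid L,F_l^-,X_l')\big|\le2\theta v_l\le v_l.$$
Therefore
$$E[\sigma_kg_k]\le K^{-k}+C\sum_{l=1}^k(8/K)^{(k-l)/2}\sqrt{a_lB_{l,k}}+\sum_{l<k}K^{l-k}v_l.$$
For fixed $d$, the Cauchy–Schwarz inequality bounds the sum of $\sqrt{a_lB_{l,l+d}}$ over $i$ and $l$ by $\sqrt{(d+2)\mathcal A(\mathcal A+\mathcal V)}$. Sum Lemma 3.3 over $i$ and $k$, and use (3.13). We obtain
$$\mathcal V\le C(\mathcal A+m)+C\sqrt{\mathcal A(\mathcal A+\mathcal V)}+\frac{5\mathcal V}{K-1}.$$
Since $\mathcal V$ is finite, the lemma follows. □

*Proof of Theorem 3.1.* Fix $\theta\le1/3$ with $4\theta^2C_*\le1$. Then (3.3) and Lemma 3.6 give $\mathcal A\le2mb+C_m$. From (3.4) and Lemma 3.6,
$$\theta^2n/3\le2\mathcal A+C_m\le4mb+C_m.$$
Thus $b\ge(c/m)\log N-C_m$, with $c=\theta^2/(12\log K)$. □

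## 4. The Dimension Jump in Nonconvex Vector Optimization Problems

We return to the notation of Section 2.

THEOREM 4.1. *Let $0<M<M_*$, and let $c$ be the absolute constant of Theorem 3.1. Suppose that an $M$-balanced set lies in a ball of radius $R$ and has mutual distances at least $r$, where $0<r\le R$. Then it has at most $C(R/r)^{s-1-c/s}$ points, with $C$ depending only on $p$ and $M$. In particular, for every problem* (P),
$$\dim E_M\le s-1-\frac cs.$$

*Proof.* Take $v_1,\dots,v_m$ from Lemma 2.1. Choose linear coordinates in which $v_j=e_j$ for $j<m$ and $e=e_s$, and use the maximum norm $|\cdot|$ in these coordinates. The closed cone
$$\Omega=\bigcup_{j=1}^m(\mathbb R_+v_j+\mathbb R_+e)$$
lies in $\Gamma_{M_*}\cup\{0\}$. It therefore meets the closed cone $\{v:p(v)\le Mp(-v)\}$ only at $0$. So there is $\varepsilon>0$ such that every $v$ in the latter cone has distance at least $\varepsilon|v|$ from $\Omega$.

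By equivalence of norms, it suffices to consider an $M$-balanced set $Y\subset[0,R)^s$ that is $r$-separated in the maximum norm. Put $N=\lceil R/(\varepsilon r)\rceil$, and give $y\in Y$ the label
$$a(y)=\big(\lfloor y^1/(\varepsilon r)\rfloor,\dots,\lfloor y^{s-1}/(\varepsilon r)\rfloor,0\big).$$
Suppose that $a(\tilde y)-a(y)=tv_j$ with $t\ge0$, and that $\tilde y^s\ge y^s$. Then $\tilde y-y$ has distance less than $\varepsilon r$ from $\Omega$, so $\tilde y=y$. Thus the labels are distinct, and $w(a(y))=-y^s$ is strictly increasing in each direction $v_j$.

Fix the coordinates $m,\dots,s-1$ of the label and apply Theorem 3.1 to the first $m-1$. This gives
$$|Y|\le N^{s-m}C_mN^{m-1-c/m}\le C_mN^{s-1-c/s}.$$
The dimension bound follows by covering bounded parts of $E_M$ with balls centered at maximal separated subsets. □

COROLLARY 4.1. *If $f(Q)\subset\{1,\dots,N\}^s$ and $0<M<M_*$, then $|E_M|\le CN^{s-1-c/s}$, with $C$ depending only on $p$ and $M$.*

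We now show that the order $1/s$ cannot be improved.

THEOREM 4.2. *Let $D=\mathbb R^s_+$ and $s\ge3$. For both Hartley's and Geoffrion's constants,*
$$\frac cs\le d(M_*)-\lim_{M\uparrow M_*}d(M)\le\frac1{s-1}.$$
*The examples giving the second inequality have $Q$ compact and $f$ the identity.*

*Proof.* The first inequality follows from Theorems 2.1 and 4.1.

For a large integer $g$, put $q_i=1+(g+i)s!$, $1\le i\le s$. These numbers are pairwise coprime: a prime dividing a difference of two of them divides $s!$, and so divides none of them. Put $N=q_1^{s-1}$ and $b=4N+1$. Let $T_i$ be the set of multiples of $q_i$ in $[0,N)$, and let
$$F=\prod_{i=1}^s\Big\{\sum_{k\ge1}t_kb^{-k}:t_k\in T_i\Big\}.$$
The compact set $F$ is a disjoint union of $\prod|T_i|$ copies of itself scaled by $1/b$. By the dimension formula for self-similar sets [9, Chapter 9],
$$\dim F=\frac{\sum_i\log|T_i|}{\log b}\longrightarrow\frac{s(s-2)}{s-1}=s-1-\frac1{s-1}\qquad(g\to\infty).$$

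We claim that each $z\in F-F$ satisfies
$$\max_{i\ne j}|z^i|\le4N\max_{i,l\ne j}|z^i-z^l|,\qquad j=1,\dots,s.\tag{4.1}$$
Assume the left side is nonzero. Let $k$ be the first place at which the digits of the two points differ in some coordinate $i\ne j$. The digit differences at this place, for $i\ne j$, are not all equal. Indeed, a common value would be a nonzero multiple of $\prod_{i\ne j}q_i\ge N$ with modulus less than $N$. Hence the maximum on the right of (4.1) is at least $b^{-k}(1-2N/(b-1))=b^{-k}/2$. The left side is at most $2Nb^{-k}$, which proves the claim.

Let $Z$ be the compact set of unit vectors satisfying (4.1), and let $\bar z$ be the mean of the coordinates of $z$. Put
$$L_\eta z=z-(1+\eta)\bar z\,\mathbf 1,\qquad\Psi(v)=M_*p(-v)-p(v).$$
For $\eta>0$ the map $L_\eta$ is invertible. If $z\in Z$ and $\bar z>0$, then $L_\eta z$ has negative coordinate sum, so $\Psi(L_\eta z)>0$ by Example 2.1.

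If $z\in Z$ and $\bar z\le0$, then $\Psi(L_0z)>0$. Otherwise Example 2.1 gives $L_0z=t(se_j-\mathbf 1)$ with $t\ge0$. Then (4.1) forces $z=tse_j$, which is incompatible with $\bar z\le0$ and $z\ne0$.

By compactness, for small $\eta>0$ we have $\Psi(L_\eta z)>0$ on all of $Z$. By compactness again, $L_\eta F$ is $M$-balanced for some $M<M_*$. It has the same dimension as $F$. □

REMARK 4.1. Nonconvexity is essential in Theorem 4.2. If $f(Q)+D$ is convex and $M<M_*$, then $\dim E_M\le s-2$.

To see this, let $T$ be the tangent cone of $\overline{f(Q)+D}$ at a point of $E_M$. By (2.2), $T$ is disjoint from $-\Gamma_{M_*}$. It contains no closed half-space, since such a half-space contains one of the vectors $-v_j$ of Lemma 2.1. It is not a hyperplane, since it contains $e$ but not $-e$. Hence the normal cone has dimension at least two. By the theorem of Anderson and Klee [1], the points of a closed convex set with this property have $\sigma$-finite $(s-2)$-dimensional Hausdorff measure.

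## 5. Dimension Bounds for Small Hartley Constants

In this section $p$ is given by (2.1), and $\gamma=\rho(0,\operatorname{co}(D\cap S))>0$.

THEOREM 5.1. *If $D\subset D^+$, then for every $M>0$*
$$d(M)\le s-\frac1{2\gamma^2(1+M^2)}.$$

*Proof.* Apply Carathéodory's theorem in the supporting hyperplane at the point of $\operatorname{co}(D\cap S)$ nearest to $0$. We obtain linearly independent $b_1,\dots,b_m\in D$ with $\sum\|b_i\|=1$ and $\|\sum b_i\|=\gamma$. Complete them to a basis by vectors of total length at most $\varepsilon$. We measure volumes and section lengths in the coordinates of this basis.

Let $Y$ be a nonempty finite $M$-balanced set. Let $V(r^1,\dots,r^s)$ be the volume of $Y+\sum[0,r^i]b_i$. By inclusion–exclusion, $V$ is continuous and piecewise polynomial, and it is differentiable at $r\mathbf 1$ for all but finitely many $r$. Fix such an $r$, and put
$$U=Y+\sum[0,r]b_i,\qquad\pi_i=r\,\partial_iV(r\mathbf 1)/V(r\mathbf 1).$$
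The derivative $\partial_iV$ is the integral, over lines parallel to $b_i$, of the number of components of the section of $U$.

Take $x$ uniform on $U$. For $i=1,\dots,m$ in turn, add $r$ to its $i$th coordinate, cyclically within the component of the section that contains it. Every component has length at least $r$, and each step preserves the uniform law. The result is
$$x'=x+\sum_{i\le m}(r-W_i)b_i,\qquad W_i\ge0,\quad EW_i=r,\quad\mathbb P(W_i>0)=\pi_i.$$
Put $W=\sum W_ib_i\in D$. The vectors $b_1,\dots,b_m$ have nonnegative inner products. Two applications of the Cauchy–Schwarz inequality give
$$E\|W\|^2\ge\sum_{i\le m}\frac{r^2\|b_i\|^2}{\pi_i}\ge\frac{r^2}{\sum_{i\le s}\pi_i}.\tag{5.1}$$

Using one measurable selection, write $x=y+\xi$ and $x'=y'+\xi'$, with $y,y'\in Y$ and $\xi,\xi'\in\sum[0,r]b_i$. Then $v=y-y'$ equals $W-z$, where $z=r\sum_{i\le m}b_i+\xi-\xi'$. The vector $\xi-\xi'$ has mean zero and norm at most $r(\gamma+\varepsilon)$. Hence
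$$E\|z\|^2\le2r^2(\gamma+\varepsilon)^2.\tag{5.2}$$

Let $\alpha$ be the norm of the projection of $v$ onto $D$. Since $D\subset D^+$, we have $\alpha\le p(v)\le M\rho(v,D)$. Also $\|v\|^2=\alpha^2+\rho(v,D)^2$. Therefore
$$W^\tau v\le\alpha\|W\|\le\frac M{\sqrt{1+M^2}}\|W\|\,\|v\|,$$
which implies $\|z\|^2=\|W-v\|^2\ge\|W\|^2/(1+M^2)$. By (5.1) and (5.2),
$$r\frac d{dr}\log V(r\mathbf 1)=\sum_{i\le s}\pi_i\ge\beta:=\frac1{2(\gamma+\varepsilon)^2(1+M^2)}.$$
Thus $V(r\mathbf 1)\le V(\mathbf 1)r^\beta$ for $r\le1$. If $Y$ lies in a fixed bounded set and is $r$-separated in the maximum norm of the basis, then $|Y|r^s=V(r\mathbf 1)\le Cr^\beta$. Hence $d(M)\le s-\beta$. Let $\varepsilon\to0$. □

COROLLARY 5.1. *For $D=\mathbb R^s_+$ and Hartley constants $M\ge1$,*
$$\frac s{2(1+M^2)}\le s-d(M)\le\Big\lceil\frac s{\lfloor1+M^2\rfloor}\Big\rceil.$$

*Proof.* Here $\gamma^2=1/s$, which gives the first inequality. For the second, divide the coordinates into groups of at most $\lfloor1+M^2\rfloor$. The subspace on which each group sums to zero is $M$-balanced, by (2.3) applied to each group. □
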